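# Meeting Deadlines with Macro-Actions of Unobserved Length

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner that uses macro-actions branches far less if it does not observe how long they take. Under a deadline, however, an agent that ignores durations does not know how much time it has left. This paper determines how much it can lose. We consider partially observable semi-Markov decision processes with integer durations, a deadline $T$, and nonnegative rewards totaling at most one, in which durations reveal nothing about the hidden state beyond what the observations reveal. If a policy with a clock earns $v$, where $T^{-1/6}\le v\le 0.99$, then in the worst case the best policy without one earns $(v/\ln T)^{2+o(1)}$ as $T\to\infty$. The guarantee does not depend on the number of states or on the duration distributions. For log-concave durations, the exponent 2 becomes 1. The main tool is a distribution-free inequality that compares a sum of adaptively chosen random variables with an independent replay of the same choices.

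## 1 Introduction

Macro-actions help a partially observable Markov decision process (POMDP) planner to cope with long horizons. Each covers many time steps, and its length is usually random. Lim, Hsu and Lee [14] observed that the planner need not branch on this length. Their algorithm, Macro-MCVI, works in a partially observable semi-Markov decision process (POSMDP) with hidden durations. They leave it to the modeler to judge when durations matter enough to be put back into the observations.

Durations can matter for two reasons. First, they may be evidence about the hidden state, like any other sensor reading. Second, they add up to the time. Exponential discounting removes the second reason, because the best decision is the same at all times. A deadline restores it. A rescue vehicle that is ahead of schedule can take a route that would otherwise be hopeless.

We measure this second effect. Assume that durations are integers and carry no extra evidence about the state, and that rewards are nonnegative and total at most one. An agent with a clock may react to each of $T$ possible readings at each of many decisions, so one might expect its advantage to be polynomial in $T$ or worse. We show that it is far smaller. For large $T$:

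- If a policy with a clock reaches its goal on time with probability at least $1/2$, some policy without a clock does so with probability $\Omega\big(1/(\ln T\,\ln\ln T)^2\big)$.
- There is a routing problem in which a clock gives success probability $0.99$, while every policy without one succeeds with probability $O(1/\ln^2T)$.

The exponent is not the one that the law of the iterated logarithm suggests. That reasoning gives a single power of $\ln T$, which we show is correct for log-concave durations. The square arises from rare savings in time. An agent with a clock can exploit one saving, while an agent without a clock may need two.

The guarantee extends to real-valued durations if the deadline is relaxed by some $\Delta>0$, with $T/\Delta$ in place of $T$. We also analyze a simple way to remove the clock from a given policy, which is to feed it simulated durations.

## 2 Related Works

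Our model is the POSMDP of [14] with a deadline in place of exponential discounting. In verification, policies without a clock are called time-abstract schedulers. They can be strictly weaker than timed schedulers [2], and optimal ones exist in continuous-time MDPs [15]. In stochastic routing, the same distinction separates fixed paths [8] from adaptive on-time arrival policies [7]. We know of no earlier worst-case bound of the present kind in these settings.

The closest results concern adaptivity gaps. The gap is constant for stochastic knapsack [5]. For stochastic orienteering with budget $T$, Gupta et al. [9] proved an $O(\log\log T)$ upper bound, and Bansal and Nagarajan [3] proved an $\Omega(\sqrt{\log\log T})$ lower bound (see also [1]). These upper bounds save time by skipping jobs. A general plan cannot skip a macro-action, since it needs the state that the macro-action reaches. From [9] we take the idea of one martingale for each time scale. From [3] we take the use of deterministic travel to consume the remaining budget.

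Our inequality belongs to the theory of decoupling for tangent sequences [6, 13], whose classical bounds compare unconditional moments or tails (*e.g.*, [10]). We need to locate a sum within the *conditional* distribution of its replay. Applying Ville's inequality on a geometric grid of exponents is standard in sequential analysis [4, 11], where it is used under conditions on the increments. The proof also uses Cramér's change of measure, capped likelihood ratios as in robust testing [12], and resampling of one coordinate as in the Efron–Stein inequality.

## 3 Planning without a Clock

Throughout, $C$ and $c$ denote positive absolute constants, which may change from line to line. Complete proofs are in the supplementary material at the end.

### 3.1 POSMDP with a Deadline

The process has an arbitrary state space with a given initial distribution, a finite set of macro-actions, and a finite set of observations. Macro-action $a$ in state $s$ produces an end state $s'$, an observation $o$ and a duration $k$, with joint distribution $p(s',o,k\mid s,a)$. It pays a reward $r(s,a,s',o)$ on completion.

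Let $r_n$ be the $n$th reward and $t_n=k_1+\dots+k_n$ its time. The value of a policy is $\mathrm E\sum_n r_n\,d(t_n)$, where $d:[0,\infty)\to[0,1]$ is any non-increasing function that vanishes after time $T$. A *clocked* policy sees all past macro-actions, observations and durations. A *clock-free* policy sees only the macro-actions and observations. We write $V^{\rm c}$ and $V^{\rm f}$ for the two optimal values.

We use two assumptions.

**(A1)** Given $(s,a,s',o)$, the duration has a distribution $\mu_{a,o}$ that depends only on $a$ and $o$.

**(A2)** Rewards are nonnegative, and $\sum_n r_n\le1$ on every run.

Assumption (A1) says that durations are not a sensor. It holds in every finite, fully observable semi-Markov decision process, since $o$ can report $s$ and $s'$. It is also a condition under which a clock is worthless with exponential discounting: for $d(t)=\gamma^t$, backward induction shows that the optimal value to go is $\gamma^t$ times a function of the macro-actions and observations. Assumption (A2) covers the probability of reaching a goal on time.

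We treat two settings together.

- In the *integer setting*, $T$ and all durations are positive integers. Both kinds of policy are scored with $d$. We put $\Delta=1$ and $\tilde d=d$.
- In the *real setting*, durations lie in $[0,\infty)$. Clock-free policies get a grace period $\Delta\in(0,T]$, so $V^{\rm f}$ is computed with $\tilde d(t)=d(\max\{0,t-\Delta\})$.

In both settings, any two possible times satisfy

$$\tilde d(t')\ge d(t)\quad\text{whenever } t'<t+\Delta. \tag{1}$$

Let $R=1+T/\Delta$.

### 3.2 Value of the Clock

A distribution $\mu$ on the integers is *log-concave* if its support is an interval and $\mu(x)^2\ge\mu(x-1)\mu(x+1)$ for all $x$. Constant, uniform and geometric durations are examples.

**Theorem 1** *Assume (A1) and (A2). Suppose that $V^{\rm f}\le q$ for some $q\in(0,1]$, and let $\ell=\ln(e/q)$.*

*(a) In either setting, $V^{\rm c}\le C\sqrt q\;\ell\,\ln(R\ell)$.*

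*(b) In the integer setting, if every $\mu_{a,o}$ is log-concave, then $V^{\rm c}\le Cq\,\ell^3\ln(R\ell)$.*

The bounds involve neither the size of the model nor the number of decisions. To prove them, we take a run of the clocked policy and ask how likely the same history is to finish as quickly with fresh durations. The next section shows that this probability is rarely small. A change of measure built from the clock-free value function then accounts for the random observations.

## 4 Replaying Adaptive Choices

Let $X_1,X_2,\dots$ be nonnegative random variables adapted to a filtration $(\mathcal F_n)$, and let $\mu_n$ be the conditional distribution of $X_n$ given $\mathcal F_{n-1}$. For $0<\Delta\le T$, define

$$S_n=X_1+\dots+X_n,\qquad \nu_n=\mu_1*\dots*\mu_n,\qquad U_n=\nu_n\big([0,S_n+\Delta)\big).$$

Thus $U_n$ is the probability that independent draws from the distributions actually used total less than $S_n+\Delta$. For integer variables and $\Delta=1$, it is the one-sided p-value of $S_n$, computed as if the $\mu_i$ and $n$ had been fixed in advance.

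**Theorem 2** *Let $\alpha\in(0,1]$, $\ell=\ln(e/\alpha)$ and $R=1+T/\Delta$.*

*(a) For every such sequence,*

$$\Pr\big(S_n\le T\text{ and }U_n<\alpha\text{ for some }n\big)\le\Phi(\alpha):=C\sqrt\alpha\;\ell\,\ln(R\ell).$$

*(b) If $\Delta=1$ and every $\mu_n$ is a log-concave distribution on the integers, this probability is at most $C\alpha\,\ell^2\ln(R\ell)$.*

Part (a) needs no assumption on moments or shapes. The first example in Section 5 shows that it is sharp apart from the factors involving $\ell$, for $\alpha$ down to a negative power of $T$.

### 4.1 Capped Tilting

A Chernoff bound shows that $S_n$ is rarely very small. We also need a converse for the replay, and this fails for ordinary exponential tilting because one very unlikely outcome can dominate the tilt. We therefore cap the likelihood ratio.

Fix $K\ge10$ and $M>0$. For a distribution $\mu$ on $[0,M]$ and $\lambda>0$, define the *score*

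$$w(x)=\min\{K,\;b-\lambda x\},\qquad\text{with $b$ chosen so that }\int e^{w}\,d\mu=1. \tag{2}$$

As a function of $b$, the integral is continuous and increases strictly from $0$ until it reaches $e^K$. So $b$ is unique, and $0\le b\le\lambda M$. The relative entropy of the tilted distribution is

$$D(\mu,\lambda)=\int we^w\,d\mu .$$

The cap prevents it from growing abruptly.

**Lemma 1** *For $\lambda'\ge\lambda$, $D(\mu,\lambda')\le(\lambda'/\lambda)^{K+2}D(\mu,\lambda)$.*

**Lemma 2** *Fix $\lambda>0$ and distributions $\mu_1,\dots,\mu_n$ on $[0,M]$, with scores $w_1,\dots,w_n$. Let $X_i'\sim\mu_i$ be independent, $W=\sum_i w_i(X_i')$, and $D=\sum_iD(\mu_i,\lambda)$.*

*(a) If $D\le1.6K$, then $\Pr(W\ge-3)\ge10^{-8}e^{-2K}$.*

*(b) If $1.4K\le D\le1.6K$, then $\Pr(W\ge K)\ge10^{-8}e^{-2K}$.*

These lemmas explain the square root. For a fixed $\lambda$, the actual run reaches total score $K$ with probability at most $e^{-K}$. If $\lambda$ is well chosen, the replay reaches it with probability at least of order $e^{-2K}$. One factor $e^{-K}$ pays for reaching the threshold, and the other pays for overshooting it by one capped score. Lemma 1 lets us find a suitable $\lambda$ in a small grid fixed in advance.

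### 4.2 Algorithm

Theorem 1 asserts that a good clock-free policy exists. We can also obtain one directly from a clocked policy $\pi$. After each macro-action, hand $\pi$ a *replica* of the duration in place of the true one. The replica is an independent draw from $p(k\mid s,a,s',o)$.

**Theorem 3** *Assume (A2), but not necessarily (A1). If $\pi$ has value $v$, then $\pi$ run on replicas and scored with $\tilde d$ has value at least $\alpha\,(v-\Phi(\alpha))$ for every $\alpha\in(0,1]$.*

Under (A1), the agent can draw the replicas itself from $\mu_{a,o}$, and the resulting policy is clock-free. It needs only a sampler and black-box access to $\pi$. In the integer setting with $v\ge1/2$ and $T$ large, taking $\alpha=c/(\ln T\,\ln\ln T)^2$ gives value at least $\alpha/4$. For small $v$, this guarantee is weaker than Theorem 1 by a factor of order $v$.

## 5 Examples

We now give three problems in the integer setting. Each pays reward 1 for reaching a goal by time $T$. The first two are fully observable routing problems on a road with junctions $1,\dots,m$. At each junction the agent either continues or takes an exit to the goal. A deterministic clock-free policy that ever exits is just a choice of junction.

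### 5.1 Constructions

**Rare Shortcuts:** Let $T$ be large and let $2\le\kappa\le T^{1/5}$ be an integer. Put

$$N=\lfloor\tfrac12\ln T\rfloor,\quad m=\kappa N,\quad \varepsilon=\kappa^{-2},\quad \sigma_1=1,\quad\sigma_{t+1}=\lceil e^{1/\kappa}\sigma_t\rceil .$$

The segment leading to junction $t$ is *quick* with probability $\varepsilon$ and then takes time 1. Otherwise it takes time $1+\sigma_t$. Exit $t$ takes time $T-t-\sum_{i<t}\sigma_i$. This is positive, because $\sigma_t\le te^{(t-1)/\kappa}$ by induction, so the subtracted amount is at most $2m^2\sqrt T<T$.

Let $\xi_i$ indicate that segment $i$ is quick. Exit $t$ is on time exactly when $\sum_{i\le t}\sigma_i\xi_i\ge\sigma_t$. A clocked agent can leave after the first quick segment, and it fails only if there is none.

Now fix an exit $t$. Segment $t$ is quick with probability $\varepsilon$. If it is not, success requires a last quick segment $i<t$ with $\sum_{j<i}\sigma_j\xi_j\ge\sigma_t-\sigma_i$. By subadditivity of the square root and Markov's inequality, this inequality holds with probability at most

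$$\varepsilon\sum_{j<i}\sqrt{\frac{\sigma_j}{\sigma_t-\sigma_i}}\le2\kappa\varepsilon\sqrt{\frac{\sigma_i}{\sigma_t-\sigma_i}}\le\frac{2\kappa\varepsilon}{\sqrt{e^{(t-i)/\kappa}-1}} .$$

Multiply by $\Pr(\xi_i=1)=\varepsilon$ and sum over $i$. Since $\int_0^\infty(e^x-1)^{-1/2}dx=\pi$, the total success probability is at most $\varepsilon+2\pi\kappa^2\varepsilon^2$. Hence

$$V^{\rm c}\ge1-e^{-N/\kappa},\qquad V^{\rm f}<8/\kappa^2. \tag{3}$$

At the first quick segment $t$, the quantity $U_t$ equals the success probability of exit $t$. So for $\alpha=8/\kappa^2\le1$, the event in Theorem 2 has probability at least $c\min\{1,\sqrt\alpha\ln T\}$.

**Uniform Delays:** Let $4\le\kappa\le T$ be an integer and $m=\lfloor\ln T/\ln\kappa\rfloor$. Segment $t$ takes a uniform time in $\{1,\dots,\kappa^t\}$, and exit $t$ takes time $T-3\kappa^{t-1}>0$. All durations are log-concave.

The first $t-1$ segments take at most $2\kappa^{t-1}$ in total. A clocked agent therefore succeeds by leaving after the first segment $t$ that takes at most $\kappa^{t-1}$. A fixed exit $t$ requires segment $t$ to take at most $3\kappa^{t-1}$. Hence

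$$V^{\rm c}\ge1-e^{-m/\kappa},\qquad V^{\rm f}\le3/\kappa. \tag{4}$$

**Durations as a Sensor:** There are $\lfloor T/3\rfloor$ rounds. In each, a fresh hidden fair bit determines whether a macro-action lasts one step or two, and the agent then spends one step guessing the bit. It reaches the goal if every guess is correct. Here $V^{\rm c}=1$ and $V^{\rm f}=2^{-\lfloor T/3\rfloor}$, so (A1) cannot be dropped from Theorem 1.

### 5.2 Results

Let $g(v,T)$ be the infimum of $V^{\rm f}$ over all problems in the integer setting that satisfy (A1), (A2) and $V^{\rm c}\ge v$. Define $g_{\rm lc}(v,T)$ in the same way for log-concave durations.

**Theorem 4** *For all sufficiently large $T$ and all $T^{-1/6}\le v\le0.99$, with $\rho=(\ln T)/v$,*

$$\frac{c}{\rho^2\ln^2\rho}\le g(v,T)\le\frac{C}{\rho^2},\qquad\qquad\frac{c}{\rho\ln^3\rho}\le g_{\rm lc}(v,T)\le\frac{C\ln\rho}{\rho}.$$

The lower bounds come from Theorem 1 and the upper bounds from the two routing problems. Up to powers of $\ln\rho$, hidden states, random transitions and general weights $d$ make a clock no more valuable than it already is on a single road.

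## 6 Conclusions

We have determined the worst-case cost of hiding the lengths of macro-actions under a deadline, for bounded nonnegative rewards and integer durations that are not a sensor. In the range covered by Theorem 4, a value $v$ can fall to $(v/\ln T)^{2+o(1)}$ and no further. The exponent is 1 for log-concave durations. The general bounds still differ by a factor $\ln^2\rho$, and we do not know whether the factor $\ell$ in Theorem 2(a) can be removed.

## Supplementary Material

We use Ville's inequality: a nonnegative martingale that starts at 1 ever reaches $A$ with probability at most $1/A$.

Let $\psi(w)=e^w(w-1)+1$. Then $\psi(0)=0$ and $\psi'(w)=we^w$, so $\psi\ge0$. By (2), $D(\mu,\lambda)=\int\psi(w)\,d\mu$. Let $\chi(w)=\min\{|w|,w^2\}$. For $w\le K$,

$$e^ww^2\le(2+w^+)\psi(w),\qquad e^w\chi(w)\le3\psi(w),\qquad(e^w-1)^2\le\frac{2e^K}{K}\psi(w). \tag{5}$$

In the first inequality, the right side minus the left vanishes at 0. Its derivative is $\psi(w)$ for $w>0$ and $-w^2e^w$ for $w<0$, so it is nonnegative. The second follows from the first by treating $w\le1$ and $w>1$ separately. For the third, both $(e^w-1)^2$ and $\psi(w)$ vanish at 0, and the ratio of their derivatives is $2(e^w-1)/w\in(0,2e^K/K]$.

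### A Proof of Lemma 1

Comparing integrands in (2) gives $b(\lambda)\le b(\lambda')\le b(\lambda)+M(\lambda'-\lambda)$ for $\lambda'\ge\lambda$. So $w(x)$ is Lipschitz in $\lambda$, uniformly in $x$, and $D$ is locally Lipschitz. By Fubini's theorem, for almost every $\lambda$ the derivative $\dot b$ exists and $\dot w(x)$ exists for $\mu$-almost every $x$. At such $\lambda$ we may differentiate under the integral by dominated convergence.

Where $w(x)=K$, the score is at its maximum, so $\dot w(x)=0$. On $B=\{x:w(x)<K\}$ we have $\lambda\dot w=w-\beta$, where $\beta=b-\lambda\dot b$. Differentiating (2) gives $\int_Be^w(w-\beta)\,d\mu=0$. Therefore

$$\lambda\dot D=\int_Bwe^w(w-\beta)\,d\mu=\int_Bw^2e^w\,d\mu-\beta^2\int_Be^w\,d\mu\le(K+2)D,$$

by (5). So $\lambda^{-(K+2)}D$ is non-increasing. ∎

### B Proof of Lemma 2

Let $P$ be the joint distribution of the $X_i'$, and let $dQ=e^W\,dP$. Under $Q$, the variables $W_i=w_i(X_i')$ are independent and bounded, and $W$ has mean $D$. Expectations below are under $Q$ unless marked otherwise. Write $D_i=D(\mu_i,\lambda)$.

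**Part (a).** We have $Q(W<-3)\le e^{-3}<0.05$. Also $\mathrm EW^-=\mathrm E_P[e^WW^-]\le1/e$, so Markov's inequality gives

$$Q(W>2K)\le\frac{1.6K+1/e}{2K}<0.82 .$$

Thus $Q(-3\le W\le2K)\ge0.13$, and $P(W\ge-3)\ge0.13\,e^{-2K}$.

**Part (b).** Let $I=[K,2K+9]$ and $\eta=Q(W\in I)$. We bound $\eta$ from below by estimating the covariance of $W$ and $f(W)$ in two ways, where $f(x)=\min\{1,(x-K)^+\}$.

*Lower estimate.* The covariance equals both $\mathrm E[(W-D)f(W)]$ and $\mathrm E[(D-W)(1-f(W))]$. The first expression is at least $0.4K\,Q(W>2K+9)-0.6K\eta$. The second has a nonnegative integrand, because $D\ge K+1$, and is at least $0.4K\,Q(W<K)$. Averaging gives

$$\operatorname{Cov}(W,f(W))\ge K(0.2-0.5\eta). \tag{6}$$

*Upper estimate.* Let $(\tilde W_i)$ be an independent copy of $(W_i)$ under $Q$, and let $Z_i=W_i-\tilde W_i$. Exchanging $W_i$ and $\tilde W_i$ shows that

$$\operatorname{Cov}(W_i,f(W))=\mathrm E[Z_if(W)]=\mathrm E\big[Z_i^+\big(f(W)-f(W-Z_i)\big)\big].$$

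For $Z_i>0$, the difference in parentheses is at most $\min\{1,Z_i\}$. It vanishes unless $W\in I$ or $Z_i>K+8$. With $Y=\sum_i\chi(Z_i^+)$, we obtain

$$\operatorname{Cov}(W,f(W))\le\mathrm E[Y;\,W\in I]+\sum_i\mathrm E[Z_i;\,Z_i>K+8]. \tag{7}$$

For the first term, note that $\chi(x-y)\le4\chi(x)+4\chi(y)$ and that $Z_i$ is symmetric. By (5), $\mathrm E\chi(Z_i^+)\le4\,\mathrm E\chi(W_i)\le12D_i$. Also

$$\operatorname{Var}\chi(Z_i^+)\le\mathrm E(Z_i^+)^2=\operatorname{Var}W_i\le(K+2)D_i .$$

By independence, $\mathrm EY^2\le144D^2+(K+2)D\le400K^2$. The Cauchy–Schwarz inequality bounds the first term of (7) by $20K\sqrt\eta$.

For the second term, let $\varphi(z)=e^z-1-z\ge0$. Since $\mathrm EZ_i=0$ and $\mathrm Ee^{-\tilde W_i}=1$,

$$\mathrm E\varphi(Z_i)=\mathrm E_Pe^{2W_i}-1=\mathrm E_P(e^{W_i}-1)^2\le\frac{2e^K}{K}D_i .$$

These quantities sum to at most $3.2e^K$. The ratio $z/\varphi(z)$ decreases for $z>0$, and at $z=K+8$ it is at most $3.6Ke^{-K-8}$. So the second term of (7) is at most $11.52e^{-8}K<0.004K$.

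Combining (6) and (7) gives $0.196\le20\sqrt\eta+0.5\eta\le20.5\sqrt\eta$. Hence $\eta\ge9\cdot10^{-5}$, and

$$P(W\ge K)\ge\eta\,e^{-2K-9}\ge10^{-8}e^{-2K}.\qquad∎$$

### C Proof of Theorem 2

**Part (a).** Let $M=T+\Delta$. Replacing each $X_i$ by $\min\{X_i,M\}$ changes neither $S_n$ nor $U_n$ on the event $S_n\le T$. So we may assume $X_i\le M$. Define $K$ by $\alpha=10^{-8}e^{-2K}$. We may assume $K\ge10$, since otherwise $\Phi(\alpha)\ge1$ for large enough $C$.

Consider the grid

$$\lambda_j=M^{-1}e^{j/(8(K+2))},\qquad j=0,\dots,J,$$

where $J$ is the least index with $\lambda_J\ge(K+3)/\Delta$. Then $J+1\le C\ell\ln(R\ell)$. For a grid point $\lambda$, let $w_i$ and $b_i$ be given by (2) for $\mu_i$, and let $D_n(\lambda)=\sum_{i\le n}D(\mu_i,\lambda)$. The objects indexed by $n$ are $\mathcal F_{n-1}$-measurable.

*Two bad events.* We exclude two events at each grid point.

1. For some $n$, $\sum_{i\le n}w_i(X_i)\ge K$. The exponential of this sum is a martingale by (2), so the probability is at most $e^{-K}$.
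2. For some $n$, $w_n(X_n)=K$ and $D_n(\lambda)\le1.6K$. The conditional probability that $w_n(X_n)=K$ is at most $D(\mu_n,\lambda)/\psi(K)$. Summing over those $n$ with $D_n(\lambda)\le1.6K$ bounds the probability by $1.6K/\psi(K)\le2e^{-K}$.

The total excluded probability is at most $3(J+1)e^{-K}\le\Phi(\alpha)$. Fix an outcome outside these events and an $n$ with $S_n\le T$. We show that $U_n\ge\alpha$.

*Choice of scale.* At $\lambda_0=1/M$ we have $b_i\le1$, so the cap is inactive. Since $w_i\le b_i$,

$$D_n(\lambda_0)\le\sum_{i\le n}b_i=\sum_{i\le n}w_i(X_i)+\lambda_0S_n<K+1<1.4K .$$

Let $\lambda$ be the first grid point with $D_n(\lambda)\ge1.4K$, or $\lambda_J$ if there is none. In both cases $D_n(\lambda)\le1.6K$, by Lemma 1 and $1.4e^{1/8}<1.6$. Then $D_i(\lambda)\le1.6K$ for all $i\le n$. As the second bad event does not occur, $w_i(X_i)=b_i-\lambda X_i$ for all $i\le n$. As the first does not occur,

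$$\sum_{i\le n}b_i-\lambda S_n<K .$$

*The replay.* Hold $\mu_1,\dots,\mu_n$ and $\lambda$ fixed. Draw independent $X_i'\sim\mu_i$, with sum $S'$ and total score $W$. Since $W\le\sum_{i\le n}b_i-\lambda S'$,

$$S'<S_n+\frac{K-W}{\lambda}.$$

If $D_n(\lambda)\ge1.4K$, Lemma 2(b) gives $W\ge K$, and hence $S'<S_n$, with probability at least $\alpha$. Otherwise $\lambda=\lambda_J$. Then Lemma 2(a) gives $W\ge-3$, and hence $S'<S_n+\Delta$, with probability at least $\alpha$. In both cases $U_n\ge\alpha$.

**Part (b).** We may assume $\ell\ge3$. For each $\lambda>0$,

$$L_n(\lambda)=e^{-\lambda S_n}\Big/\int e^{-\lambda x}\,d\nu_n(x)$$

is a nonnegative martingale starting at 1. Suppose that $s=S_n\le T$ and $U_n<\alpha$. Let $F$ be the distribution function of $\nu_n$, so that $F(s)=U_n$. Convolution preserves log-concavity of sequences. So $\nu_n$ is log-concave, and so is its sequence of partial sums $F$.

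Almost surely $s$ lies in the support of $\nu_n$, and then so does $s+1$, because $F(s)<1$. Put $\lambda=\min\{\ell,\ \ln(F(s+1)/F(s))\}>0$. Then

$$F(x)\le\min\{1,\alpha e^{\lambda(x-s)}\}\quad\text{for all real }x.$$

For integers this follows from log-concavity, using $\alpha e^\ell>1$ when $\lambda=\ell$ and $x>s$. It extends to real $x$ because $F(x)=F(\lfloor x\rfloor)$. For $\theta\in(0,1)$, integration by parts gives

$$\frac1{L_n(\theta\lambda)}=\int_{\mathbb R}\theta\lambda e^{-\theta\lambda(x-s)}F(x)\,dx\le\frac{\alpha^\theta}{1-\theta}.$$

For $\theta\in[1-2/\ell,\,1-1/\ell]$, the right side is at most $e^2\alpha\ell$. The endpoints of this interval have ratio at least $e^{1/\ell}$. So we can choose $\theta$ in it with $\theta\lambda=e^{j/\ell}/T$ for an integer $j\le\ell\ln(T\ell)$. If $j<0$, then $L_n(1/T)\ge e^{-1}L_n(\theta\lambda)$, because $0\le S_n\le T$.

Hence one of the martingales $L(e^{j/\ell}/T)$ with $0\le j\le\ell\ln(T\ell)$ reaches $1/(e^3\alpha\ell)$. Ville's inequality and a union bound finish the proof. ∎

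### D Proof of Theorem 1

Fix a clocked policy. By monotone convergence, it suffices to bound its reward from the first $N$ macro-actions, uniformly in $N$. Write $h_n=(a_1,o_1,\dots,a_n,o_n)$ and $h=h_N$.

*Removing the hidden state.* By (A1), the factors for durations and for action choices in the distribution of a run do not involve the states. So under any policy, $o_n$ is drawn from a fixed kernel $p(o\mid h_{n-1},a_n)$, and $k_n$ is then drawn from $\mu_n=\mu_{a_n,o_n}$. Moreover, the conditional expectation of $r_n$ given $h$ and the durations is a function $r_n(h)$ that does not depend on the policy. By (A2), $\sum_nr_n(h)\le1$.

The clocked policy earns $\mathrm EG$, and any clock-free policy earns its own expectation of $H(h)$, where

$$G=\sum_{n\le N}r_n(h)\,d(t_n)\in[0,1],\qquad H(h)=\sum_{n\le N}r_n(h)\int\tilde d\,d\nu_n .$$

Apply the notation of Section 4 to $X_n=k_n$, with $\mathcal F_{n-1}$ generated by $h_n$ and $k_1,\dots,k_{n-1}$. Let $U$ be the minimum of 1 and all $U_n$ with $n\le N$ and $t_n\le T$. By (1),

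$$H(h)\ge GU. \tag{8}$$

*Changing the observation probabilities.* Define the clock-free value function by backward induction:

$$V(h_N)=H(h_N),\qquad V(h_n,a)=\sum_op(o\mid h_n,a)\,V(h_n,a,o),\qquad V(h_n)=\max_aV(h_n,a).$$

Its value at the empty history is attained by a clock-free policy, so it is at most $q$. Let

$$\Lambda=\prod_{n=1}^N\frac{V(h_n)}{V(h_{n-1},a_n)},$$

where a factor is 1 if its denominator is 0. In that case its numerator is almost surely 0 too. Since $V(h_{n-1},a_n)\le V(h_{n-1})$, induction gives $H(h)\le q\Lambda$. Together with (8) and $G\le1$, this yields

$$G\le(1+\Lambda)\min\{1,q/U\}, \tag{9}$$

where $q/0=\infty$.

Each factor of $\Lambda$ has mean 1 over $o_n$. Weighting by $\Lambda$ therefore gives another probability measure, in which the observation kernels change but the policy and the duration kernels do not. Theorem 2 applies to both measures, with the same $U$. Under either one,

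$$\mathrm E\min\{1,q/U\}=\int_0^1\Pr(U<q/z)\,dz\le q+\int_q^1\Phi(q/z)\,dz\le q+2\Phi(q),$$

because $\Phi(q/z)\le\Phi(q)/\sqrt z$. By (9), $\mathrm EG\le2q+4\Phi(q)$, which proves (a).

For (b), Theorem 2(b) bounds the integrand by $C(q/z)\,\ell^2\ln(R\ell)$ on $[q,1]$, and $\int_q^1dz/z\le\ell$. ∎

### E Proof of Theorem 3

The states, macro-actions, observations and replicas have the joint distribution of an ordinary run of $\pi$. Let $X_n$ be the $n$th replica. Let $\mathcal F_{n-1}$ contain the earlier replicas and all states, macro-actions and observations through the $n$th transition. Then $G=\sum_nr_nd(S_n)$ lies in $[0,1]$ and has mean $v$.

Given the whole run, the true durations are independent with distributions $\mu_n$, since they never influence a decision. Suppose that $U_n\ge\alpha$ for all $n$ with $S_n\le T$. Then by (1), the conditional expected score is at least $\alpha G$. By Theorem 2(a), this supposition fails with probability at most $\Phi(\alpha)$. So the value is at least $\alpha(v-\Phi(\alpha))$. ∎

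### F Proof of Theorem 4

*Lower bounds.* For large $T$ we have $1\le\ln\rho\le T$. Let $\delta\in(0,1)$ be a constant and $A=5+\ln(1/\delta)$. Take $q=\delta/(\rho^2\ln^2\rho)$ in the general case, and $q=\delta/(\rho\ln^3\rho)$ in the log-concave case. In both cases,

$$\ell\le A\ln\rho,\qquad\ln(R\ell)\le(3+\ln A)\ln T .$$

If $V^{\rm f}\le q$, Theorem 1 gives $V^{\rm c}\le C\sqrt\delta\,A^3(3+\ln A)\,v$. This is less than $v$ for a small absolute constant $\delta$. So $V^{\rm c}\ge v$ forces $V^{\rm f}>q$.

*Upper bounds.* By concavity, $1-e^{-5v}\ge v$ for $0\le v\le0.99$.

In Rare Shortcuts, take $\kappa=\lfloor N/(5v)\rfloor$. For large $T$, we have $2\le\kappa\le T^{1/5}$ and $\kappa\ge c\rho$. By (3), $V^{\rm c}\ge v$ and $V^{\rm f}\le C/\rho^2$.

In Uniform Delays, take $\kappa=\lfloor\rho/(10\ln\rho)\rfloor$. For large $T$, we have $4\le\kappa\le T$ and $m\ge\ln T/(2\ln\rho)$, so $m/\kappa\ge5v$. By (4), $V^{\rm c}\ge v$ and $V^{\rm f}\le C(\ln\rho)/\rho$. ∎
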